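# Rank Collapse Keeps No Secrets: Recovering Secured Layers from an Infinitely Deep Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-open deployment releases most of a language model and locks a few layers in secure hardware. Huang et al. (2024) argue for locking the bottom layers by studying an infinitely deep attention network, in which a rank-one output signals a failed copy. We ask how much of the network that rank-one output retains. In their model we prove three results. (1) The rank-one limit determines all of the infinitely many query–key matrices, in order, when prompts have at least three tokens and the head is narrower than half the hidden width. (2) If prompts have dynamic range at most $2^g$ and length of order $g^2$, then outputs with $O(\log g)$ bits expose every layer up to $g-O(1)$ and none beyond $g+O(1)$. Our attack, SONAR, reads any exposed layer with $O(d^2)$ queries, knowing nothing about the others. (3) Even nearly constant three-token prompts yield the bottom $k$ layers in polynomial time, given polynomially many output bits. No genericity or separation of the weights is assumed.

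## 1 Introduction

A vendor who installs a model on a customer's hardware can afford to shield only a small part of it. Huang et al. (2024) propose to shield the bottom layers. Their experiments show that this defeats several fine-tuning attacks. Their theory attributes the effect to rank collapse: in an infinitely deep residual attention network, a replica with a randomly perturbed early layer has an output of rank one.

However, this reasoning concerns the quality of one replica. It does not say what the victim's output reveals. On any prompt with linearly independent tokens, the victim's output also has rank one (Lemma 1). An adversary therefore sees a single unit vector, to which layer $k$ contributes at most about $4^{-k}$. One might expect this vector to retain only a blurred average of the first few layers.

Existing methods do not settle the matter, because they work at finite depth. Without skip connections, successive layers appear at different Taylor orders and can be peeled off (Konda, 2026a). With skip connections they all appear together, and their order is inferred from pairwise interactions under nondegeneracy conditions (Konda, 2026b; Lin et al., 2026). Here infinitely many layers appear together, and they may repeat, vanish or cancel.

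In this paper, we show that the collapse loses nothing about the weights. Near collapse, each layer halves the relative spread of the tokens, and this halving labels the layer with its depth. Our main contributions are the following.

- We prove that the rank-one limit determines the entire infinite sequence of layers (Theorem 1).
- We find the depth to which a low-precision interface leaks weights, up to an additive constant. It is the logarithm of the dynamic range of the admissible prompts (Theorem 2).
- We show that restricting prompts to be short and nearly constant raises the cost of extraction only polynomially (Theorem 3).

## 2 Preliminaries

### 2.1 Security Threat: Weight Extraction

**Victim Model.** We use the network of Huang et al. (2024, Section 3.1). A prompt $X\in\mathbb R^{n\times d}$ has rows $x_1,\dots,x_n$, and layer $k$ is

$$\varphi_k(X)=X+\operatorname{softmax}\!\Big(\frac{XW_kX^\top}{\|X\|^2}\Big)X,\qquad W_k=\frac{Q_kK_k^\top}{\sqrt{d_Q}}.$$

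A *victim* is a sequence $(W_k)_{k\ge1}$ with $\operatorname{rank}W_k\le d_Q$ and $\|W_k\|_2\le B$, where $B\ge1$. The normalizer $\|X\|$ may be the spectral or the Frobenius norm, and we treat both. The output is

$$f_\infty(X)=\lim_{L\to\infty}\frac{\varphi_L\circ\dots\circ\varphi_1(X)}{\|\varphi_L\circ\dots\circ\varphi_1(X)\|_F}.$$

We define the **range** of a prompt as

$$\frac{\max_i|x_i|}{\operatorname{dist}(0,\operatorname{conv}\{x_1,\dots,x_n\})}.$$

When the range is finite, $f_\infty(X)=\mathbf 1F(X)^\top/\sqrt n$ for a unit vector $F(X)$, by Lemma 1.

**Adversary's Objective.** The adversary wants the matrices $W_k$. The network depends on $Q_k$ and $K_k$ only through them.

**Adversary's Knowledge.** The adversary knows the architecture and $B$. Our attacks use no open layer, so they apply to every choice of secured set.

**Adversary's Capability.** The adversary submits real prompts of finite range and receives a vector within distance $\delta$ of $F(X)$. The errors may be worst-case.

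### 2.2 Problem Formulation

Finite networks are a special case. If $W_k=0$ for $k>L$, then $F(X)$ is the direction of the mean token after layer $L$. In particular, our results cover the representation emitted by a secured bottom block of unknown length. Our question is:

> *Which layers can be recovered from the rank-one limit $f_\infty$, and at what cost?*

## 3 Methodology

All our probes contain just two distinct tokens, so the dynamics stays on the line through them. We first rotate this line to obtain exact identification. We then move the two tokens apart to obtain an attack that tolerates noise.

### 3.1 Identifiability at Infinite Depth

For the Frobenius normalizer, let $\mathcal U$ be the set of prompts of finite range. For the spectral normalizer, let $\mathcal U$ be the set of prompts for which $XX^\top$ has positive entries.

**Theorem 1.** *Assume $n\ge3$ and $2d_Q<d$. If two victims $(W_k)$ and $(W_k')$ have the same output $f_\infty$ on a subset of $\mathcal U$ of positive Lebesgue measure, then $W_k=W_k'$ for every $k\ge1$.*

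**Remark 1.** Appendix A gives the proof. We rotate the mean token through an angle $\theta$ and expand the output in the token spread. At each order, the highest frequency in $\theta$ contains no interaction between layers. These coefficients give the moments of a measure with an atom of mass $2^{-k}$ at $2^{-k}w_k$, where $w_k$ is a linear functional of $W_k$. Atoms may coincide, but the binary digits of their total mass list the layers that contributed.

### 3.2 SONAR: Scale-Ordered Non-Adaptive Recovery

Fix orthonormal vectors $e,v$. Put half of the tokens at $e+(s+\sqrt x)v$ and half at $e+(s-\sqrt x)v$. The output points along $e+s_\infty v$ for some number $s_\infty$. With the spectral normalizer, $s=0$ and large $n$, we show that

$$Z(x):=2n\,s_\infty\approx\sum_{l\ge1}\min(1,4^{1-l}x)\;e^\top W_lv .$$

Thus $x=4^k$ postpones the collapse until about layer $k$, and the output reports a running sum of the weights up to that depth. Three scales isolate one layer:

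$$e^\top W_kv\approx\tfrac13\big[-4Z(4^{k-2})+5Z(4^{k-1})-Z(4^k)\big].$$

SONAR applies this filter to pairs of coordinate vectors, using small offsets $\pm s$ to obtain the diagonal. The Frobenius normalizer needs a longer filter. The next theorem shows that no attack reaches more than a constant number of layers deeper.

**Theorem 2.** *Fix $B\ge1$ and $\varepsilon\in(0,1/2)$. There are constants $C,c>0$, depending only on $B$ and $\varepsilon$, with the following property. Let $d\ge2$, $d_Q\ge1$ and $g\ge1$ be integers, let $n\ge Cg^2$ be even, and let $\delta=c/n$. Admit all prompts of length $n$ and range at most $2^g$.*

*(1) If $k\le g-C$, then for every victim, SONAR recovers each entry of $W_k$ to within $\varepsilon$ from at most $Cd^2$ non-adaptive queries. For the spectral normalizer, $6d(d-1)$ queries suffice.*

*(2) If $k\ge g+C$, any two victims with the same first $k-1$ layers have outputs within $\delta$ of each other on every admitted prompt. Hence no number of queries guarantees recovery of $W_k$ to within $\varepsilon$, even if all other layers are open.*

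**Remark 2.** Appendix B gives the proof and explicit parameters. Put $m=k+\log_4(B/\varepsilon)+O(1)$. Part (1) needs range $2^m$, length $n\gtrsim B^3m^2/\varepsilon^2$ and error $\delta\lesssim\varepsilon^2/(Bn)$. Reading layer $k$ therefore takes only $O(\log(kB/\varepsilon))$ bits of output precision.

### 3.3 Extraction from Short Prompts

SONAR relies on long prompts with a large range. More precision can replace both.

**Theorem 3.** *Assume $n\ge3$ and $2d_Q<d$. For $k\ge1$ and $\varepsilon\in(0,1/2)$, put $M=k+\log(Bdn/\varepsilon)$. A deterministic algorithm recovers $W_1,\dots,W_k$ of every victim to within $\varepsilon$ in spectral norm. It makes $O(d^2M^2)$ non-adaptive queries of range at most $2$ and processes the answers in time $\operatorname{poly}(d,M)$. It tolerates error $\delta=2^{-C_0M^2}$, for an absolute constant $C_0$.*

**Remark 3.** Appendix C gives the proof. The difficulty is that the measure in Remark 1 has infinitely many atoms with no lower bound on their separation. We never separate nearby atoms. We compute only the mass of each small cell and read its binary digits.

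## 4 Implications

We apply the theorems to three questions about semi-open deployment. The answers concern the model of Section 2.

- **RQ1.** Can fine-tuning the open layers compensate for a wrong secured layer?
- **RQ2.** Are bottom layers the hardest to steal?
- **RQ3.** Can the vendor limit the leak?

**Obs1: A wrong layer cannot be compensated (RQ1).** The theorem of Huang et al. keeps the open layers fixed, whereas their FT-all attack retrains them. Theorem 1 covers this case. A bounded replica with one wrong layer disagrees with the victim on almost every prompt in $\mathcal U$, however its other layers are chosen.

Moreover, if an entry of $W_k$ is wrong by more than $2\varepsilon$, some prompt of length $O(k^2)$ shows an output gap of $\Omega(k^{-2})$, for fixed $B$ and $\varepsilon$. Otherwise one list of answers would be valid for both networks, and SONAR would return a matrix within $\varepsilon$ of both.

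**Obs2: The bottom layers are exposed first (RQ2).** Theorem 2 gives a transition layer for confidentiality, and the protected layers lie above it. This is compatible with bottom layers being the most damaging to replace at random.

**Obs3: Range and precision must both be limited (RQ3).** Theorem 2(1) reaches layer $k$ with logarithmic precision, and Theorem 3 reaches it with constant range. Limiting both hides the layers beyond $g+C$. By Theorem 2(2), however, those layers can also be set to zero without changing any admitted output by more than $\delta$.

## 5 Related Works

**Rank collapse.** Dong et al. (2021) proved that pure attention loses rank with depth. Wu et al. (2024) treated masks and normalization through products of stochastic matrices, and the convergence in our Lemma 1 is an argument of that kind. Alman and Song (2025) studied when a deep network with small weights is close to a single layer. Huang et al. (2024) connected collapse with deployment security. These works describe the collapse, while we recover the network from its limit.

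**Identifiability and extraction.** Carlini et al. (2024) extracted final projections from production models. Bhattamishra et al. (2026) and Kim and Kim (2026) gave query algorithms for one attention layer.

Closest to Theorem 1 is Konda (2026a), who identifies finite stacks without skip connections. Collinear probes and the second-order shift of the mean both appear there. In that setting layer $k$ first appears at order $2\cdot3^{k-1}$, and a layer that collapses the tokens erases all later ones.

Konda (2026b) proves generic identifiability of LLaMA-style decoders. Lin et al. (2026) recover such networks numerically, building on an earlier layer-decoupling method with polynomial-time steps. Expansions in inverse prompt length are used at fixed depth in arXiv:2612.30743. These works treat richer architectures than ours. To our knowledge, none covers infinitely many unknown layers or gives matching bounds on the recoverable depth.

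Our moment decoder adapts Prony's method and the Padé convergence argument of Nuttall (1970).

## 6 Conclusion

In the infinitely deep model used to motivate semi-open deployment, the rank-one output determines every layer, and layer $k$ can be recovered at a cost polynomial in $k$. At logarithmic precision, the leak ends at a depth set by the range of the prompts. Rank collapse alone therefore gives no confidentiality.

## Limitations

The model has one unmasked head, identity values, no feed-forward blocks and continuous prompts. Our theorems do not attack a deployed LLM or contradict the experiments of Huang et al., and we ran no experiments. Under a causal mask the limit is the direction of the first token, so Theorem 1 fails.

If $d\ge3$ but $2d_Q\ge d$, the proofs of Theorems 1 and 3 determine each $W_k$ only up to an added multiple of the identity. Theorem 2(2) concerns worst-case errors, since independent noise could be averaged out. At range $2$, Lemma 1 shows that $\Omega(k)$ bits are necessary, while Theorem 3 uses $O(k^2)$. We leave this gap open.

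## A Proof of Theorem 1

In all appendices, constants in $O(\cdot)$ are absolute unless stated otherwise. The constant $C_B$ depends only on $B$ and may change between lines.

### A.1 Model Overview

Put $Y_k=2^{-k}\varphi_k\circ\dots\circ\varphi_1(X)$. Attention is invariant under scaling, so

$$Y_k=\tfrac12(I+A_k)Y_{k-1},$$

where $A_k$ is the row-stochastic attention matrix. The convex hulls of the rows are therefore nested. Write $\bar y_k$ for the mean row of $Y_k$.

**Lemma 1.** *Let $X$ have range at most $2^g$, for an integer $g\ge1$, and scale it so that its convex hull is at distance $1$ from the origin. All rows of $Y_k$ converge to one point $y_\infty$ with $|y_\infty|\ge1$. If $n\ge g^2$, then*

$$|y_\infty-\bar y_k|\le C_B\,4^{g-k}/n\qquad(k\ge g).$$

*Proof.* Let $\Delta_k$ be the diameter of the rows of $Y_k$. Let $\vartheta_k$ be the largest total variation distance between two rows of $A_k$. Then

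$$\Delta_0\le2^{g+1},\qquad \Delta_k\le\tfrac12(1+\vartheta_k)\Delta_{k-1}.$$

For either normalizer, the logits of row $i$ satisfy

$$\sum_j\ell_{ij}^2=|YW^\top y_i|^2/\|Y\|^4\le B^2.$$

All attention weights are thus at least $e^{-2B}/n$, so $\vartheta_k\le1-e^{-2B}$. The nested hulls shrink geometrically to a point, which proves the first claim.

For any $|t|\le B$, the $\ell^1$ distance from attention row $i$ to the uniform vector is at most

$$\frac2n\sum_j|e^{\ell_{ij}-t}-1|\le\frac{C_B}n\sum_j|\ell_{ij}-t|.\tag{1}$$

Taking $t=0$ and using Cauchy–Schwarz gives $\vartheta_k\le C_B/\sqrt n$. Since $n\ge g^2$, we get $\Delta_g\le C_B$.

For $k\ge g$, use $\|Y_k\|^2\ge n|\bar y_k|^2$ and $|\bar y_k|\ge1$. The logits of $A_{k+1}$ then satisfy $|\ell_{ij}-\ell_{i1}|\le B(1+\Delta_k)\Delta_k/n$. By (1) with $t=\ell_{i1}$, every row of $A_{k+1}$ is within $C_B\Delta_k/n$ of uniform.

The geometric decay now gives $\sum_{k>g}\vartheta_k\le C_B$, and hence $\Delta_k\le C_B2^{g-k}$. Also $|\bar y_{k+1}-\bar y_k|\le C_B\Delta_k^2/n$. Summing proves the bound. ∎

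Fix orthonormal $e,v$ and $p\in(0,1)$ with $pn$ an integer. Put $u_+=1-p$ and $u_-=-p$. The **probe** $(s,r)$ has $pn$ tokens at $e+(s+u_+r)v$ and the rest at $e+(s+u_-r)v$.

With $x=p(1-p)r^2$, we have $X^\top X/n=(e+sv)(e+sv)^\top+xvv^\top$. Hence $\|X\|^2=nH(s,x)$, where, with $T=1+s^2+x$,

$$H(s,x)=\left\|\begin{pmatrix}1&s\\0&\sqrt x\end{pmatrix}\right\|^2=\begin{cases}T&\text{(Frobenius)},\\ \tfrac12\big(T+\sqrt{T^2-4x}\big)&\text{(spectral)}.\end{cases}\tag{2}$$

**Lemma 2.** *Let $a_k=e^\top W_kv$, $b_k=v^\top W_kv$ and $\tau(t)=\dfrac{p\exp t}{1-p+p\exp t}-p$. The map $\frac12\varphi_k$ sends the probe $(s,r)$ to the probe*

$$s'=s+\frac r2\big[p\,\tau(t_+)+(1-p)\tau(t_-)\big],\qquad r'=\frac r2\big[1+\tau(t_+)-\tau(t_-)\big],\tag{3}$$

*where $t_\pm=r\,[a_k+(s+u_\pm r)b_k]/(nH)$.*

*Proof.* For a query token in group $\pm$, the logits of the two groups differ by $t_\pm$. The first group receives total weight $p+\tau(t_\pm)$, so attention returns $e+(s+r\tau(t_\pm))v$. Average this with the query token, then take the mean and the difference of the two groups. ∎

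Write $(s_k,r_k)$ for the iterates. The output $F$ points along $e+s_\infty v$. If $|s_\infty|\le2$ and $\delta\le1/10$, one query gives $s_\infty=F^\top v/F^\top e$ to within $O(\delta)$.

### A.2 Rotating Probes

Take $p=1/n$ and an orthonormal triple $e',e'',v$. We use the probe $(0,\rho)$ with $e=e'\cos\theta+e''\sin\theta$ and $0<\rho<R:=1/(20B)$. It lies in $\mathcal U$ and has range at most $2$. Define

$$w_k=(e'-ie'')^\top W_kv,\qquad z_k=2^{-k}w_k/B,\qquad \mu_j=\sum_{k\ge1}2^{-k}z_k^{\,j}.$$

Then $|z_k|\le2^{-k}$ and $\mu_0=1$. Write $\tau(t)=\sum_{j\ge1}\tau_jt^j$.

**Lemma 3.** *There is a holomorphic function $S(\zeta,\omega)$ on $|\zeta|,|\omega|<R$, bounded by $1$, such that $s_\infty=\rho\,S(\rho e^{i\theta},\rho e^{-i\theta})$ and*

$$S(\zeta,0)=\sum_{k\ge1}2^{-k}\tau(2^{-k}w_k\zeta/n)=\sum_{j\ge1}\tau_j(B/n)^j\mu_j\,\zeta^j.\tag{4}$$

*Proof.* Substitute $s=\rho\tilde s$, $r=\rho\tilde r$, $\zeta=\rho e^{i\theta}$ and $\omega=\rho e^{-i\theta}$. Then $(\tilde s,\tilde r)$ starts at $(0,1)$ and obeys (3), with

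$$t_\pm=\frac{\tilde r}{nH}\Big[\frac{w_k\zeta+\bar w_k\omega}2+(\tilde s+u_\pm\tilde r)\,b_k\zeta\omega\Big].$$

Here $H$ is given by the right side of (2), with $x=p(1-p)\tilde r^2\zeta\omega$ and $T=1+\tilde s^2\zeta\omega+x$. We now let $\zeta,\omega$ be independent complex variables.

Suppose $|\tilde s|,|\tilde r|\le1$. Since $|\zeta\omega|\le1/400$, we have $|T-1|\le1/320$ and $|T^2-4x-1|\le1/100$. So $H$ is holomorphic and $|H|\ge1/2$. It follows that

$$|t_\pm|\le\tfrac23(BR+2BR^2)|\tilde r|\le|\tilde r|/20.$$

For $|t|\le1/2$, the formula $\tau(t)=\frac{(n-1)(e^t-1)}{n(n+e^t-1)}$ gives $|\tau(t)|\le|t|$. Therefore

$$|\tilde r'|\le0.55|\tilde r|,\qquad|\tilde s'-\tilde s|\le|\tilde r|^2/40.$$

By induction the supposition holds at every layer, and $\tilde s_k$ converges uniformly to a holomorphic $S$ with $|S|\le1$.

At $\omega=0$ we have $H=1$ and $t_+=t_-$. Hence $\tilde r_k=2^{-k}$ exactly, and layer $k$ adds $2^{-k}\tau(2^{-k}w_k\zeta/n)$ to $\tilde s$. This is (4). ∎

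**Lemma 4.** *The set $\mathcal U$ is open and connected, and $F$ is real analytic on it.*

*Proof.* The set is open, and it is preserved when rows are replaced by convex combinations of rows. Moving all rows to their mean joins any prompt to a nonzero constant prompt. The nonzero constant prompts form a connected set, since $d\ge2$.

Each layer maps $\mathcal U$ analytically into itself. In the spectral case this uses Perron's theorem, by which the top eigenvalue of the positive matrix $XX^\top$ is simple.

Fix $X\in\mathcal U$ with limit $y_\infty$. By compactness of the ball $\|W\|_2\le B$, all layers extend holomorphically, with uniform bounds, to one complex neighborhood of $\mathbf 1y_\infty^\top$. Write $Y=\mathbf 1y^\top+E$ with $\mathbf 1^\top E=0$. The attention matrix has row sums $1$ and is uniform at $E=0$. Hence

$$\tfrac12\varphi_k(Y)=\mathbf 1y^\top+\tfrac12E+O(\|E\|_F^2),$$

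with a constant that depends on the neighborhood but not on $k$.

On a smaller neighborhood, $E$ therefore contracts by a factor $3/4$ per layer, and the total displacement is $O(\|E\|_F)$. Every tail of the network converges uniformly there to a holomorphic map. Since $Y_k$ enters this neighborhood for some $k$, the map $F$ is analytic near $X$. ∎

### A.3 Proof of Theorem 1

Let $B$ bound both victims. By Lemma 4, their outputs agree on all of $\mathcal U$.

Fix a triple $e',e'',v$, which exists because $d\ge3$. Comparing powers of $\rho$ and frequencies in $\theta$ shows that the two functions $S$ of Lemma 3 coincide. By (4) and Lemma 5 below, the victims have the same moments $\mu_j$.

The function

$$G(\xi)=\sum_{k\ge1}\frac{2^{-k}}{\xi-z_k}\tag{5}$$

is meromorphic on $\mathbb C\setminus\{0\}$ and equals $\sum_j\mu_j\xi^{-j-1}$ near infinity. It is therefore the same for both victims.

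Its residue at $\xi\ne0$ is $\sum_{k:\,z_k=\xi}2^{-k}$. This sum is finite because $z_k\to0$, so its binary expansion determines the set $\{k:z_k=\xi\}$. An index that belongs to no such set has $z_k=0$.

Thus the victims have the same $z_k$, and hence the same $\operatorname{Re}w_k=e'^\top W_kv$, for every $k$. Lemma 6 with $\eta=0$ gives $W_k=W_k'$. ∎

### A.4 Technical Lemmas

**Lemma 5.** *If $p=1/n$ and $n\ge3$, then $|\tau_j|\ge1/(j!\,n^{j+1})$ for all $j\ge1$.*

*Proof.* With $y=(n-1)e^{-t}$ we have $\tau=1/(1+y)-1/n$. Induction gives $\tau^{(j)}=yE_j(y)/(1+y)^{j+1}$, where

$$E_1=1,\qquad E_{j+1}=(j+1)yE_j-(1+y)(E_j+yE_j').$$

These are the Eulerian polynomials, up to signs. They have integer coefficients and $E_j(0)=\pm1$. So $E_j(n-1)\equiv\pm1\pmod{n-1}$ is a nonzero integer. ∎

**Lemma 6.** *Let $\operatorname{rank}W\le d_Q<d/2$. There are fewer than $d^2$ fixed orthonormal pairs $(e,v)$ such that the values $e^\top Wv$, known to within $\eta$, give $W$ to within $8d\eta$ in spectral norm.*

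*Proof.* The coordinate pairs $(e_i,e_j)$ with $i\ne j$ give the off-diagonal entries. For $i\ne1$, the pair $(e_i\pm e_1)/\sqrt2$ gives $\frac12(W_{ii}-W_{i1}+W_{1i}-W_{11})$. So we know $W-W_{11}I$ to within $4\eta$ entrywise, and to within $4d\eta$ in norm.

The quadratic form of $W$ vanishes on $\ker W$, which has codimension at most $d_Q$. The symmetric part of $W$ thus has at most $d_Q$ eigenvalues of each sign. Since $2d_Q<d$, its $(d_Q+1)$-th largest eigenvalue is $0$.

The corresponding eigenvalue for $W-W_{11}I$ is $-W_{11}$. By Weyl's inequality we know it to within $4d\eta$. ∎

## B Proof of Theorem 2

### B.1 Response to Balanced Probes

Take $p=1/2$ and $r>0$, so that $x=r^2/4$. Put $\psi(s,x)=x/H(s,x)$ and $\psi_0(x)=\psi(0,x)$. Thus $\psi_0(x)=\min(1,x)$ for the spectral normalizer and $\psi_0(x)=x/(1+x)$ for the Frobenius normalizer.

The matrix in (2) shows that $H\ge\max(1+s^2,x)$ and that $\sqrt H$ is even and $1$-Lipschitz in $s$. It also shows that $H$ is nondecreasing and $H/x$ is nonincreasing in $x$. Consequently:

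- **(P1)** $\psi\le\min(1,x)$.
- **(P2)** $\log\psi$ is $2$-Lipschitz in $s$ and $1$-Lipschitz in $\log x$.
- **(P3)** $\psi$ is even in $s$, and $|\psi(s,x)-\psi_0(x)|\le2|s|\min(x,x^{-1/2})$.

**Lemma 7.** *Let $m\ge1$, $|s_0|\le1$ and $0<x_0\le4^m$. If $Bm/n$ is below a small absolute constant, then $|s_\infty|\le2$ and*

$$2n(s_\infty-s_0)=\sum_{l\ge1}\psi(s_0,4^{1-l}x_0)\,(a_l+s_0b_l)+O(B^2m^2/n).$$

*Proof.* Put $\beta=B/n$. Here $\tau(t)=\frac12\tanh(t/2)$, and at layer $l$ we have $t_\pm/2=U\pm V$ with

$$U=\frac{\sqrt x\,(a_l+sb_l)}{nH},\qquad V=\frac{x\,b_l}{nH}.$$

Since $|a_l+sb_l|\le B\sqrt{1+s^2}$, we have $|U|\le\beta$. Also $|V|\le\beta\psi$. The mean value theorem applied to (3) gives

$$s'-s=\frac r8\big[\tanh(V+U)-\tanh(V-U)\big]=\frac{\psi(s,x)(a_l+sb_l)}{2n}\big(1+O(\beta^2)\big),\tag{6}$$

$$|2r'/r-1|\le\beta\,\psi(s,x).\tag{7}$$

For $\beta\le1/3$, (7) gives $r_l>0$ and $x_l\le x_{l-1}/2$. By (P1), $\sum_l\psi(s_l,x_l)\le2m+3$. Summing the logarithms of the ratios in (7) then gives $\log(4^lx_l/x_0)=O(\beta m)$ for all $l$.

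Summing (6) gives $s_l-s_0=O(\beta m)$ as long as the earlier iterates satisfy $|s|\le2$. Since $\beta m$ is small, this holds for all $l$ by induction.

By (P2), $\psi(s_l,x_l)=\psi(s_0,4^{-l}x_0)(1+O(\beta m))$. Substitute this into (6) and replace $s$ by $s_0$ in the linear factor. After multiplication by $2n$, layer $l$ contributes an error $O(B\beta m)\,\psi(s_0,4^{1-l}x_0)$. By (P1) these errors sum to $O(B\beta m^2)$. ∎

### B.2 Isolating One Layer

**Lemma 8.** *For each integer $J\ge1$ there are at most $2J+2$ nodes $\lambda\in(0,4^J]$, and weights $\gamma_\lambda$ with $\sum|\gamma_\lambda|=O(1)$, such that $\Phi(y)=\sum_\lambda\gamma_\lambda\psi_0(\lambda/y)$ satisfies*

$$\Phi(1)=1,\qquad\sum_{l\in\mathbb Z\setminus\{0\}}|\Phi(4^l)|=O(4^{-J}).$$

*For the spectral normalizer three nodes suffice.*

*Proof.* In the spectral case take nodes $\frac14,1,4$ and weights $-\frac43,\frac53,-\frac13$. Then $\Phi(1)=1$, and $\Phi$ vanishes for $y\le\frac14$ and for $y\ge4$.

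In the Frobenius case $\psi_0(\lambda/y)=\lambda/(y+\lambda)$. Put

$$\Phi_0(y)=\frac{y}{(y+2)(y+\frac12)}\prod_{0<|l|\le J}\frac{y-4^l}{y+4^l},\qquad \pi_0=\prod_{l\ne0}\frac{|1-4^l|}{1+4^l}>0.$$

Then $|\Phi_0(1)|\ge2\pi_0/9$. The value $\Phi_0(4^l)$ is zero for $0<|l|\le J$, and it has modulus at most $4^{-|l|}$ for every $l$.

The function $\Phi_0$ has simple poles and vanishes at infinity. It is therefore a combination of the functions $\lambda/(y+\lambda)$, with coefficients $\lambda^{-1}\operatorname{Res}_{-\lambda}\Phi_0$. At $\lambda=4^j$ this coefficient has modulus at most

$$\frac{2\cdot4^j}{\pi_0\,|4^j-2|\,|4^j-\frac12|}=O(4^{-|j|}).$$

At $\lambda=2^{\pm1}$ it is $O(1)$, because $\prod_{l\ne0}(\lambda+4^l)/|\lambda-4^l|$ converges. Take $\Phi=\Phi_0/\Phi_0(1)$. ∎

### B.3 Proof of Theorem 2

**Part (1).** Let $\eta=c_1\varepsilon/B$ for a small absolute constant $c_1$. Put $J=\lceil\log_4(1/\eta)\rceil$ and $m=k+J$.

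For each ordered pair $(e,v)=(e_i,e_j)$ with $i\ne j$ and each node $\lambda$, SONAR queries the two probes with $x_0=4^{k-1}\lambda$ and $s_0=\pm\eta$. Their range is at most $2+2^{m-1}\le2^m$.

Let $Z_\pm(\lambda)$ be the measured values of $2n(s_\infty-s_0)$. The bound in (P3) sums to $O(\eta)$ along any geometric progression of ratio $4$. So Lemma 7 gives

$$\frac{Z_++Z_-}2=\sum_{l\ge1}\psi_0(\lambda/4^{l-k})\,a_l+O(\mathcal E),\qquad\frac{Z_+-Z_-}{2\eta}=\sum_{l\ge1}\psi_0(\lambda/4^{l-k})\,b_l+O(\mathcal E),$$

where $\mathcal E=B\eta+(B^2m^2/n+n\delta)/\eta$.

SONAR sums these quantities over $\lambda$ with weights $\gamma_\lambda$. By Lemma 8 it obtains $a_k=(W_k)_{ij}$ and $b_k=(W_k)_{jj}$ with error $O(\mathcal E+B4^{-J})$. Suppose that

$$n\ge\frac{B^3m^2}{c_1^2\varepsilon^2},\qquad\delta\le\frac{c_1^2\varepsilon^2}{Bn}.$$

Then Lemma 7 applies and the error is $O(c_1\varepsilon)$, which is at most $\varepsilon$ for small $c_1$.

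Set $c=c_1^2\varepsilon^2/B$. For large $C$, the hypotheses $k\le g-C$ and $n\ge Cg^2$ give $m\le g$ and the required length. Each ordered pair uses at most $4J+4$ queries, and six in the spectral case.

**Part (2).** Scale the prompt as in Lemma 1. The two victims share $\bar y_{k-1}$, so their limits $y_\infty$ differ by at most $2C_B4^{g-k+1}/n$. Normalization is $1$-Lipschitz outside the open unit ball, so the same bound holds for $F$. It is at most $c/n$ when $k\ge g+C$ and $C$ is large.

Now take two victims that differ only in that $W_k=\pm Be_1e_1^\top$. The exact outputs of one are valid answers for both, and no matrix is within $\varepsilon$ of both choices. ∎

## C Proof of Theorem 3

Increasing $M$ by an absolute factor, we assume that it is a sufficiently large multiple of $8$ with $M\ge10(k+\log_2(8Bdn/\varepsilon))$. We use the notation of Appendix A.2.

### C.1 From Queries to Moments

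**Lemma 9.** *For a fixed triple $e',e'',v$, the moments $\mu_j$ with $j<2M$ can be computed to within $2^{-M^2}$ from $16M^2$ queries with error $2^{-O(M^2)}$.*

*Proof.* Expand $s_\infty/\rho=\sum_j(\rho/R)^jS_j(\theta)$. By Lemma 3 and Cauchy's estimate in $\rho$, each $S_j$ is a trigonometric polynomial of degree at most $j$ with $|S_j|\le1$. By (4), its coefficient of $e^{ij\theta}$ is $\tau_j(20n)^{-j}\mu_j$ for $j\ge1$.

Put $N=4M$ and $h=2^{-C_1M}$, and require $\delta\le Rh^{N+1}$. Query the radii $\rho=lhR$, for $l=1,\dots,N$, at $N$ equally spaced angles. For each angle, the measured values of $s_\infty/\rho$ equal the polynomial $\sum_{j<N}h^jS_j(\theta)\,l^j$ up to an error $O((Nh)^N)$.

The Lagrange polynomials on $\{1,\dots,N\}$ have coefficients of modulus at most $(N+1)!$. Interpolation therefore gives each $S_j(\theta)$ with $j<2M$ to within $N^{O(N)}h^{2M}$. Since $N>2j$, a discrete Fourier transform gives its top coefficient with the same error.

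By Lemma 5 and $n\le2^M$, dividing by $\tau_j(20n)^{-j}$ multiplies the error by at most $2^{O(M^2)}$. A large absolute $C_1$ gives the stated accuracy. Finally, $Rh^{N+1}=2^{-O(M^2)}$ because $B\le2^M$. ∎

### C.2 From Moments to Labelled Atoms

**Lemma 10.** *Let $z_l\in\mathbb C$ satisfy $|z_l|\le2^{-l}$ for all $l\ge1$. From numbers $\tilde\mu_j$ with $|\tilde\mu_j-\mu_j|\le2^{-M^2}$ for $0\le j<2M$, one can compute each of $z_1,\dots,z_M$ to within $2^{-M/10}$ in time $\operatorname{poly}(M)$.*

*Proof.* **Step 1: a rational approximation.** For a function $f(y)$ put $\Lambda[f]=\sum_l2^{-l}f(z_l)$. Define a linear functional $\tilde\Lambda$ on polynomials of degree below $2M$ by $\tilde\Lambda[y^j]=\tilde\mu_j$.

Write $\|f\|_1$ for the sum of the moduli of the coefficients of a polynomial. Put $D_\xi f(y)=(f(\xi)-f(y))/(\xi-y)$. If $|\xi|\le1$ and $\deg f\le M$, then $\|D_\xi f\|_1\le M\|f\|_1$.

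Solve $M$ linear equations to find $q\ne0$ of degree at most $M$ with $\tilde\Lambda[y^jq]=0$ for $0\le j<M$. Put $P(\xi)=\tilde\Lambda[D_\xi q]$. The ratio $P/q$ does not depend on the scale of $q$, so in the analysis we take $\|q\|_1=1$.

Let $\Pi(y)=\prod_{l\le M}(y-z_l)$. Then $\|\Pi\|_1\le3$, and every atom satisfies $|\Pi(z_l)|\le2^{-M(M-1)/2}$. Since $\tilde\Lambda[qD_\xi\Pi]=0$, the function $G$ of (5) obeys

$$q(\xi)G(\xi)-P(\xi)=(\Lambda-\tilde\Lambda)[D_\xi q]+\frac{(\Lambda-\tilde\Lambda)[qD_\xi\Pi]+\Lambda\big[q\Pi/(\xi-y)\big]}{\Pi(\xi)}.\tag{8}$$

Put $\eta=2^{-M/8}$. Let $\mathcal Z$ consist of $0$, the atoms $z_1,\dots,z_M$ and the zeros of $q$. Suppose $|\xi|\le1$ and $\operatorname{dist}(\xi,\mathcal Z)\ge\eta$. Then $|\Pi(\xi)|\ge\eta^M$, and $\xi$ is at distance at least $\eta/2$ from every atom.

Each zero $\alpha$ of $q$ satisfies $1+|\alpha|\le2+|\xi-\alpha|\le3|\xi-\alpha|/\eta$. Factoring $q$ and using $\|q\|_1=1$ gives $|q(\xi)|\ge(\eta/3)^M$. So (8) yields

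$$|G(\xi)-P(\xi)/q(\xi)|\le\eta^{-2M}\,2^{-M^2/2+O(M)}=2^{-M^2/4+O(M)}\le\eta.\tag{9}$$

**Step 2: masses of cells.** Consider the $8M+5$ square grids of side $\ell=2\eta(8M+5)$ with offsets $2\eta j(1+i)$, for $0\le j<8M+5$. Call a grid *good* if its lines stay at distance at least $\eta$ from $\mathcal Z$. Each point of $\mathcal Z$ spoils at most two grids, and $|\mathcal Z|\le2M+1$. More than half of the grids are therefore good.

Fix a good grid. The cell containing $0$ contains every $z_l$ with $l>M/8$. For any other cell $\mathcal C$, the mass

$$\sum_{l:\,z_l\in\mathcal C}2^{-l}$$

is thus an integer multiple of $\eta$, and its binary digits list the indices of the atoms in $\mathcal C$.

Only cells meeting the disc $|\xi|\le1/2$ can contain atoms, and these cells lie in the unit disc. Integrate (9) around such a cell. Its mass differs from the sum of the residues of $P/q$ inside it by at most $4\ell\eta/(2\pi)\le\eta/8$.

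For a cell that does not contain $0$, computing that sum to within $\eta/8$ and rounding to a multiple of $\eta$ gives the mass exactly. If the cell contains no zero of $q$, its mass is zero. So at most $M$ cells need to be examined.

**Step 3: decoding.** For each grid, estimate $z_l$ by the center of an examined cell whose rounded mass has $l$-th binary digit $1$. Use $0$ if there is none, and break ties arbitrarily. On a good grid, both coordinates of the estimate are within $\ell$ of those of $z_l$. The coordinatewise median over all grids is therefore within $\sqrt2\,\ell\le2^{-M/10}$ of $z_l$.

For the running time, the data are Gaussian rationals with $O(M^2)$ bits, so $P$ and $q$ have polynomial bit size. The zeros of such a polynomial can be approximated to polynomially many bits in polynomial time (Pan, 2002), and square-free factorization gives their multiplicities. Distinct zeros are at distance at least $2^{-\operatorname{poly}(M)}$ (Mahler, 1964). Hence the residues can also be computed to the required accuracy in polynomial time. ∎

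### C.3 Proof of Theorem 3

Complete each pair $(e',v)$ of Lemma 6 to an orthonormal triple with an unused coordinate vector $e''$. Apply Lemmas 9 and 10 to each triple. This takes $O(d^2M^2)$ non-adaptive queries of range at most $2$.

For every $l\le k$ we obtain $e'^\top W_lv=2^lB\operatorname{Re}z_l$ to within $B2^{k-M/10}$. Lemma 6 then gives $W_l$ to within $8dB\,2^{k-M/10}\le\varepsilon/3$. Computing the eigenvalue in that lemma to within $\varepsilon/3$ keeps the total error below $\varepsilon$, and every step takes time $\operatorname{poly}(d,M)$. ∎
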